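# The Kernel Condition for Indefinite Kernel Networks and a Converse of Mercer's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error analysis of indefinite kernel networks rests on the Kernel Condition, a bound on the singular functions of the kernel with respect to the unknown sampling distribution. We ask which kernels satisfy it for every non-degenerate distribution. For symmetric analytic kernels that are not essentially univariate, we prove that this happens if and only if all but finitely many eigenvalues have the same sign, as in Mercer's theorem. Every other such kernel, including the sigmoid kernel and a difference of two Gaussians, violates the condition for a generic distribution. Its eigenfunction expansion then diverges Lebesgue almost everywhere, and so does the network trained on noise-free values of a single kernel function. For arbitrary continuous kernels we characterize when the condition holds for some distribution, and we prove a sharp weak type substitute valid for all distributions.

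**Keywords:** Kernel network; indefinite kernel; Kernel Condition; Mercer's theorem; analytic kernel; Baire category.

## 1 Introduction

Our goal is to decide when the standing hypothesis of indefinite kernel learning can be guaranteed without knowing the sampling distribution. The answer turns out to be a converse of Mercer's theorem.

Let $X$ be the closure of a bounded connected open set $\Omega\subset\mathbb R^n$, and let $K:X\times X\to\mathbb R$ be continuous. From a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ the regularized kernel network produces $f_{\mathbf z}=\sum_i c_iK(\cdot,x_i)$, where $\mathbf c$ minimizes

$$\frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^m c_jK(x_i,x_j)\Big)^2+\lambda m\sum_{i=1}^m c_i^2.\tag{1.1}$$

We write $\rho$ for the distribution of the inputs and call it *non-degenerate* if its support is $X$. The operator $L_\rho f=\int K(\cdot,t)f(t)\,d\rho(t)$ on $L^2_\rho$ has positive singular values $\sigma_l$ and orthonormal singular functions $\varphi_l,\psi_l$. These are defined at every point of $X$ by $\sigma_l\varphi_l=L_\rho\psi_l$ and $\sigma_l\psi_l=L_\rho^*\varphi_l$. Put

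$$S_\rho(x)=\sum_l\sigma_l\varphi_l(x)^2,\qquad S_\rho^*(x)=\sum_l\sigma_l\psi_l(x)^2 .$$

**Kernel Condition.** $\kappa(\rho)^2:=\max\{\sup_X S_\rho,\ \sup_X S^*_\rho\}<\infty$.

This condition was introduced by Wu [14]. Sun and Wu [13] used it to derive learning rates for (1.1) under $\alpha$-mixing, improving on the rates of [12], which need only continuity. The optimal rates of Guo and Shi [2] and their extensions [7, 9] assume it too. The condition depends on the unknown $\rho$, so it is natural to ask *which kernels satisfy it for every non-degenerate $\rho$*.

By Mercer's theorem [10], a symmetric kernel does so if it has only finitely many negative, or only finitely many positive, eigenvalues. We say that such a kernel has *finite index*, and otherwise that it has *infinite index*. A much wider sufficient condition appears in [9, Section 2], with reference to [2]. The Kernel Condition is said there to hold whenever $K$ has a Kolmogorov decomposition, for instance when it is a linear combination of positive definite kernels. On the negative side, Jeong and Townsend [3] construct continuous kernels whose expansions with respect to Lebesgue measure diverge. As they recall, on an interval this cannot happen for Lipschitz kernels.

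We show that for analytic kernels of several variables nothing beyond Mercer's case is possible. Here *analytic* means real analytic in a neighborhood of $X\times X$. For $b\in\Omega$, let $T_b(K)$ be the span of the functions $K(b,\cdot),\partial_{x_1}K(b,\cdot),\dots,\partial_{x_n}K(b,\cdot)$.

**Dimension Condition.** $\dim T_b(K)\ge3$ for some $b\in\Omega$.

This requires $n\ge2$. By the constant rank theorem, it excludes only kernels that locally have the form $g(x)g(t)k(h(x),h(t))$ with a scalar function $h$.

Our main result, Theorem 5.1, concerns symmetric analytic kernels with the Dimension Condition. Such a kernel satisfies the Kernel Condition for every non-degenerate $\rho$ if and only if it has finite index. When the index is infinite, the condition fails for a generic $\rho$ in the sense of Baire, and we determine how badly it fails.

In Section 2 we study how $S_\rho$ depends on $\rho$ for general continuous kernels. In Section 3 we construct the finite point sets that cause the failure. In Section 4 we derive from them the divergence of the expansion and of the network. Section 5 contains the classification, examples, and two results that delimit it.

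## 2 Dependence on the sampling distribution

Let $\mathcal P$ be the compact metrizable space of Borel probability measures on $X$ with the weak topology. A property holds for *generic* $\rho$ if it holds on a dense $G_\delta$ subset of $\mathcal P$. A generic $\rho$ is non-degenerate.

When $K$ is symmetric we take the $\varphi_l$ to be eigenfunctions with eigenvalues $\mu_l$, so that $\sigma_l=|\mu_l|$ and $S_\rho=S_\rho^*$. Bessel's inequality gives, for all $\rho$ and $x$,

$$\sum_l\sigma_l^2\varphi_l(x)^2\le\|K\|_\infty^2.\tag{2.1}$$

**Lemma 2.1.** *(i) The functions $S_\rho(x)$ and $S^*_\rho(x)$ are lower semicontinuous on $\mathcal P\times X$.*

*(ii) Let $K$ be symmetric and let $F\in C(\mathbb R)$ with $F(0)=0$. Then*

$$Q_F^\rho(x,t)=\sum_lF(\mu_l)\mu_l^2\varphi_l(x)\varphi_l(t)$$

*is continuous on $\mathcal P\times X\times X$. If $F$ vanishes near $0$, then $\sum_lF(\mu_l)$ is continuous on $\mathcal P$.*

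*Proof.* We have $Q^\rho_F(x,t)=\langle F(L_\rho)K(x,\cdot),K(t,\cdot)\rangle_\rho$. For a polynomial $F$, this inner product is a finite sum of integrals of continuous functions against powers of $\rho$, so it is jointly continuous. Both $\|L_\rho\|$ and $\|K(x,\cdot)\|_\rho$ are at most $\|K\|_\infty$, and the general case follows by uniform approximation of $F$. For the last claim in (ii), integrate $Q^\rho_{F(s)/s^2}(x,x)$ against $\rho$.

For (i), apply the same argument to $L_\rho^*L_\rho$ and $F(s)=\sqrt s/(s+\delta)$. It shows that $\sum_l\sigma_l^3(\sigma_l^2+\delta)^{-1}\varphi_l(x)^2$ is jointly continuous. This sum increases to $S_\rho(x)$ as $\delta\downarrow0$. The proof for $S_\rho^*$ is the same. □

For symmetric $K$, consider the form $[\nu,\nu']=\iint K\,d\nu\,d\nu'$ on signed measures. Let $N_+$ and $N_-$ be the suprema of the dimensions of subspaces on which it is positive definite and negative definite, respectively. By weak approximation, $N_\pm$ can be computed from finitely supported measures, that is, from the matrices $K_{\mathbf x}=(K(x_i,x_j))$. They can also be computed from the measures $g\,d\rho$ for any one non-degenerate $\rho$. Thus $L_\rho$ has at most $N_-$ negative eigenvalues, and exactly $N_-$ when $\rho$ is non-degenerate. The same holds for $N_+$. Finite index means $\min\{N_+,N_-\}<\infty$, and is a property of $K$ alone.

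If $N_-<\infty$ and $\rho$ is non-degenerate, Mercer's theorem applies to $K+\sum_{\mu_l<0}\sigma_l\varphi_l\otimes\varphi_l$. Hence $\sum_l\mu_l\varphi_l(x)\varphi_l(t)$ converges to $K$ absolutely and uniformly, and

$$S_\rho(x)=K(x,x)+2\sum_{\mu_l<0}\sigma_l\varphi_l(x)^2\tag{2.2}$$

is bounded. The case $N_+<\infty$ follows by changing the sign of $K$.

Now let $K$ be any continuous kernel. Let $\gamma(K)$ be the infimum of $\sup_x\|\Phi(x)\|\sup_t\|\Psi(t)\|$ over all Hilbert space factorizations $K(x,t)=\langle\Phi(x),\Psi(t)\rangle$. It is finite for every difference of Mercer kernels. The next theorem says what such a factorization yields. The proof of (iii) adapts the trace norm formula for $\gamma$ (see [5]) and the idea of an extremal change of density [6].

**Theorem 2.2.** *Let $K$ be continuous, not necessarily symmetric.*

*(i) For every $\rho\in\mathcal P$ and $s>0$ we have $\rho\{S_\rho>s\}\le\gamma(K)^2/s^2$, and likewise for $S_\rho^*$.*

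*(ii) For every non-degenerate $\rho$ we have $\gamma(K)\le\kappa(\rho)^2$.*

*(iii) For every non-degenerate $\rho_0$ and $0<\varepsilon<1$ there is $\nu\in\mathcal P$ such that $\rho=(1-\varepsilon)\rho_0+\varepsilon\nu$ satisfies $S_\rho+S^*_\rho\le2\gamma(K)/\varepsilon$ on $X$.*

*In particular, the Kernel Condition holds for some non-degenerate $\rho$ if and only if $\gamma(K)<\infty$.*

*Proof.* (i) Take a bounded factorization. Project $\Phi$ onto the closed span of $\Psi(X)$, and then $\Psi$ onto the closed span of the new $\Phi(X)$. Both maps become weakly continuous, and hence measurable. For $A=\{S_\rho>s\}$, the Cauchy–Schwarz and Bessel inequalities give

$$s\rho(A)\le\int_AS_\rho\,d\rho=\sum_l\Big\langle\int_A\Phi\varphi_l\,d\rho,\int_X\Psi\psi_l\,d\rho\Big\rangle\le\sqrt{\rho(A)}\,\sup\|\Phi\|\sup\|\Psi\|.$$

(ii) Assume $\kappa(\rho)<\infty$. If $L_\rho g=0$ in $L^2_\rho$, then the continuous function $L_\rho g$ vanishes everywhere. So $K(x,\cdot)\perp\ker L_\rho$, and $K(x,\cdot)=\sum_l\sigma_l\varphi_l(x)\psi_l$ in $L^2_\rho$. For fixed $x$ this series converges uniformly by Cauchy–Schwarz, so the identity holds pointwise. Take $\Phi=(\sqrt{\sigma_l}\varphi_l)_l$ and $\Psi=(\sqrt{\sigma_l}\psi_l)_l$.

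(iii) First let $\rho_0$ have finite support $\mathbf x=(x_1,\dots,x_r)$. For a weight vector $w$ put

$$M(\mathbf x,w)=\big(\sqrt{w_iw_j}\,K(x_i,x_j)\big)_{i,j}.\tag{2.3}$$

This is the matrix of the integral operator for $\sum w_i\delta_{x_i}$ in an orthonormal basis. For a probability vector $w$ its trace norm is at most $\gamma(K)$. Maximize this trace norm over $w=(1-\varepsilon)\rho_0+\varepsilon\nu$, where $\nu$ is a probability vector.

Let $M=U\Sigma V^\top$ be a singular value decomposition at the maximizer $w$. The smooth function $\Lambda(w')=\operatorname{tr}(VU^\top M(\mathbf x,w'))$ is bounded by the trace norm of $M(\mathbf x,w')$, with equality at $w$. So $w$ maximizes $\Lambda$ as well. With $\rho=\sum w_i\delta_{x_i}$, its partial derivatives at $w$ are

$$g_i=\frac{(U\Sigma U^\top)_{ii}+(V\Sigma V^\top)_{ii}}{2w_i}=\frac{S_\rho(x_i)+S^*_\rho(x_i)}2 .$$

Moving $\nu$ toward $\delta_{x_i}$ cannot increase $\Lambda$. Therefore

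$$g_i\le\sum_j\nu_jg_j\le\varepsilon^{-1}\sum_jw_jg_j=\varepsilon^{-1}\operatorname{tr}\Sigma\le\gamma(K)/\varepsilon .$$

Now approximate a non-degenerate $\rho_0$ weakly by finitely supported measures, and pass to a subsequence along which the corresponding $\nu$ converge. Each $x\in X$ is a limit of points of the finite supports, so Lemma 2.1(i) finishes the proof. □

## 3 Critical configurations of analytic kernels

In this section $K$ is symmetric and analytic. Its *rank* is the dimension of the span of the functions $K(x,\cdot)$. For $\mathbf x\in\Omega^m$ write $D_m(\mathbf x)=\det K_{\mathbf x}$, with $D_0=1$, and call $\mathbf x$ *regular* if $D_m(\mathbf x)\ne0$. A regular $\mathbf p\in\Omega^k$ has the Schur complement

$$G_{\mathbf p}(x,t)=K(x,t)-K(x,\mathbf p)K_{\mathbf p}^{-1}K(\mathbf p,t).$$

This is a symmetric analytic kernel that differs from $K$ by a kernel of finite rank. It satisfies

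$$D_{k+m}(\mathbf p,\mathbf x)=D_k(\mathbf p)\det\big(G_{\mathbf p}(x_i,x_j)\big),\tag{3.1}$$

and its own Schur complement at $\mathbf x$ is $G_{(\mathbf p,\mathbf x)}$.

**Lemma 3.1.** *(i) We have $\gamma(K)<\infty$, and $N_\pm$ do not change when $K$ is restricted to a ball $U\subset\Omega$.*

*If $K$ has infinite rank, the following also hold.*

*(ii) For $m\ge2$, the regular configurations are open and dense in $\Omega^m$.*

*(iii) Suppose $\dim T_b(K)\ge3$. The set of $\mathbf p\in\Omega^k$ for which the $K(p_i,\cdot)$ are linearly independent modulo $T_b(K)$ is open and dense. For regular $\mathbf p$ in this set, $\dim T_b(G_{\mathbf p})\ge3$.*

*Proof.* (i) For small $\varepsilon$, the kernel extends to a bounded holomorphic function on $W\times W$, where $W$ is the $\varepsilon$-neighborhood of $X$ in $\mathbb C^n$. The set $W$ is connected and invariant under conjugation. So the Bergman space of $W$ has an orthonormal basis $(e_i)$ that is real at real points. The map $e(x)=(e_i(x))_i\in\ell^2$ is bounded on $X$. Expanding $K$ in the products $e_i\otimes e_j$ gives $K(x,t)=\langle Ae(x),e(t)\rangle$ with a real symmetric Hilbert–Schmidt matrix $A$. Thus $\gamma(K)<\infty$.

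A vector orthogonal to all $e(x)$, $x\in U$, defines a holomorphic function vanishing on $U$, and so is zero. These vectors therefore span a dense subspace. Hence $N_\pm$ on $U$ are the numbers of positive and negative eigenvalues of $A$, and the same is true on $X$.

(ii) By analyticity it suffices to show $D_m\not\equiv0$. Suppose that $D_{m-2}\not\equiv0$ and $D_{m-1}\not\equiv0$ but $D_m\equiv0$. Choose $\mathbf p\in\Omega^{m-2}$ and $a$ so that $\mathbf p$ and $(\mathbf p,a)$ are regular. By (3.1), $G=G_{\mathbf p}$ satisfies $G(x,t)^2=G(x,x)G(t,t)$ and $G(a,a)\ne0$. Taking square roots gives $G(x,t)G(a,a)=G(x,a)G(a,t)$ near $(a,a)$, and hence everywhere. Then $K$ has finite rank, a contradiction.

If $D_1\not\equiv0$, induction starts from $D_0$ and $D_1$. Otherwise it starts from $D_2=-K(x_1,x_2)^2$ and $D_3=2K(x_1,x_2)K(x_2,x_3)K(x_1,x_3)$.

(iii) For a finite dimensional space $T$, the set $\{x:K(x,\cdot)\in T\}$ is the common zero set of a family of analytic functions. It is not all of $\Omega$, so it is nowhere dense. Choosing the $p_i$ one at a time proves density, and openness is clear. If $V$ is the span of the $K(p_i,\cdot)$, then $T_b(G_{\mathbf p})+V=T_b(K)+V$. This space has dimension at least $k+3$, which proves the last claim. □

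Call $\mathbf x=(\mathbf p,a)$ *critical* if $\mathbf p$ is regular (possibly empty), $G_{\mathbf p}(a,a)=0$, and $G_{\mathbf p}(\cdot,a)\not\equiv0$. The points of a critical configuration are distinct. The null space of $K_{\mathbf x}$ is spanned by one vector $\mathbf c$, and the *null function*

$$f=\sum_ic_iK(\cdot,x_i)$$

is a nonzero multiple of $G_{\mathbf p}(\cdot,a)$. Thus $f$ is a network that vanishes at all of its own centers without vanishing identically. Call $\sum w_i\delta_{x_i}\in\mathcal P$ a *critical measure* if $\mathbf x$ is critical, has at least two points, and all $w_i>0$.

The next proof uses the fact that sets of codimension two do not separate a ball. The same fact underlies Mairhuber's theorem [8] on Haar spaces.

**Proposition 3.2.** *If $K$ has infinite index and satisfies the Dimension Condition, then the critical measures are dense in $\mathcal P$.*

*Proof.* By Lemma 3.1, every measure can be approximated by measures supported on a regular $\mathbf p$ for which $G_{\mathbf p}$ satisfies the Dimension Condition. The kernel $G_{\mathbf p}$ also has infinite index. If $\mathbf x$ is critical for $G_{\mathbf p}$, then $(\mathbf p,\mathbf x)$ is critical for $K$, and the added points may be given arbitrarily small weights. So it suffices to show that every kernel satisfying the hypotheses has one critical configuration.

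Suppose that $K$ has none. Then its diagonal is not identically zero, and we fix a ball $U\subset\Omega$ on which $K(x,x)\ne0$. For every regular $\mathbf p$ our supposition gives

$$Z(\mathbf p):=\{x\in U:G_{\mathbf p}(x,x)=0\}=\{x\in U:G_{\mathbf p}(x,\cdot)\equiv0\}.\tag{3.2}$$

Call a set *thin* if its $(n-1)$-dimensional Hausdorff measure is zero. The complement of a thin set in $U$ is connected. Call $\mathbf p\in U^k$ *good* if it is regular, $G_{\mathbf p}$ satisfies the Dimension Condition, and $Z(\mathbf p)$ is thin. The empty configuration is good.

**Step 1: if $\mathbf p$ is good, then so is $(\mathbf p,a)$ for a dense set of $a\in U$.** Write $G=G_{\mathbf p}$ and let $\dim T_b(G)\ge3$. There are points $t_0,t_1,t_2$ for which the three vectors

$$\big(G(x,t_j),\nabla_xG(x,t_j)\big)\in\mathbb R^{n+1},\qquad j=0,1,2,\tag{3.3}$$

are independent at $x=b$. By analyticity they are independent on a dense open set. On $\{x\in\Omega:G(x,t_0)\ne0\}$ define

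$$h(x)=\big(G(x,t_1),G(x,t_2)\big)/G(x,t_0)\in\mathbb R^2.$$

Let $U'$ consist of the points $a\in U$ at which the vectors (3.3) are independent, $G(a,t_0)\ne0$, and $G(a,\cdot)\notin T_b(G)$. This set is open and dense in $U$, and $h$ is a submersion on it. By Sard's theorem, $h(a)$ is a regular value of $h$ for a dense set of $a\in U'$.

Fix such an $a$. By (3.2), $(\mathbf p,a)$ is regular. By Lemma 3.1(iii) applied to $G$, its Schur complement satisfies the Dimension Condition. If $x\in Z(\mathbf p,a)$, then $G(x,\cdot)=cG(a,\cdot)$ for a scalar $c$. Either $c=0$ and $x\in Z(\mathbf p)$, or $h(x)=h(a)$. The fiber $h^{-1}(h(a))$ is a manifold of codimension two, so $Z(\mathbf p,a)$ is thin.

It follows that good configurations are dense in every $U^k$.

**Step 2: $D_k$ does not change sign on $U^k$.** For good $\mathbf p\in U^{k-1}$, the function $D_k(\mathbf p,\cdot)$ vanishes in $U$ exactly on $Z(\mathbf p)$. It therefore has constant sign on the connected complement. By density and symmetry, $D_k(\mathbf x)D_k(\mathbf x')\ge0$ whenever $\mathbf x,\mathbf x'\in U^k$ differ in one point.

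Suppose $D_k(\mathbf x)>0>D_k(\mathbf x')$ for some $\mathbf x,\mathbf x'\in U^k$. After a small perturbation, all the configurations $(x_1',\dots,x_j',x_{j+1},\dots,x_k)$, $0\le j\le k$, are regular. Consecutive ones have determinants of the same sign, which is a contradiction. Let $\epsilon_k\in\{\pm1\}$ denote the sign of $D_k$ on $U^k$.

**Step 3: $\epsilon_{k+2}=\epsilon_k$ for $k\ge1$.** Take $(\mathbf p,a)\in U^k$ as in Step 1, and put $G=G_{\mathbf p}$ and $H=G_{(\mathbf p,a)}$. Then $H(a,t)=0$ for all $t$, and

$$\nabla_xH(a,t)=\nabla_xG(a,t)-G(a,t)\,\nabla_xG(a,a)/G(a,a).$$

If this gradient vanished for all $t\in U$, it would vanish for all $t$, and the vectors (3.3) at $a$ would be proportional. So it is nonzero for some $t\in U$. By (3.2), this $t$ is not in $Z(\mathbf p,a)$.

By the implicit function theorem, $H(\cdot,t)$ vanishes on a hypersurface through $a$. A hypersurface is not thin, so $H(x,t)=0$ for some $x\in U\setminus Z(\mathbf p,a)$. Then (3.1) gives

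$$D_{k+2}(\mathbf p,a,x,t)=D_k(\mathbf p,a)\,H(x,x)H(t,t).$$

The last two factors are nonzero and have the same sign by Step 2. This proves the claim.

To conclude, note that for a dense set of $\mathbf x\in U^m$ all leading minors of $K_{\mathbf x}$ are nonzero. The matrix is then congruent to the diagonal matrix with entries $D_k/D_{k-1}$. By Step 3, all entries with $k\ge2$ have the sign $\epsilon_1\epsilon_2$. By continuity, every $K_{\mathbf x}$ with points in $U$ has at most one eigenvalue of the opposite sign. Lemma 3.1(i) now shows that $K$ has finite index, a contradiction. □

## 4 Divergence analysis

We first describe the spectrum near a critical measure $\rho^*=\sum_{i=1}^rw_i\delta_{x_i^*}$. The matrix $M(\mathbf x^*,w)$ of (2.3) has $0$ as a simple eigenvalue, with a unit eigenvector $v$. Normalize the null function as $f=\sum_i\sqrt{w_i}\,v_iK(\cdot,x_i^*)$.

For $(\mathbf x,w')$ near $(\mathbf x^*,w)$, the matrix $M(\mathbf x,w')$ has one small eigenvalue $\mu=\mu(\mathbf x,w')$. This eigenvalue and its unit eigenvector $v'$ vary continuously. All other eigenvalues have modulus at least some $c_0>0$. If $\mathbf x$ is regular, then $\mu\ne0$, and we let $\varphi$ be the corresponding eigenfunction. As $(\mathbf x,w')\to(\mathbf x^*,w)$ through regular $\mathbf x$,

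$$\mu\varphi=\sum_i\sqrt{w'_i}\,v_i'K(\cdot,x_i)\to f\ \text{ uniformly},\qquad\frac{\mu(\mathbf x,w')}{\mu(\mathbf x,w)}\to1.\tag{4.1}$$

The second limit holds because $\det M(\mathbf x,w')=D_r(\mathbf x)\prod w_i'$, while the product of the other eigenvalues has a nonzero limit.

By Lemma 3.1(ii) and analyticity, there is a segment $\mathbf x(\tau)$ starting at $\mathbf x^*$ that is regular for all small $\tau>0$. Put $\rho_\tau=\sum w_i\delta_{x_i(\tau)}$. Finally, the zero set of $f$ has Lebesgue measure zero. So for each $j\in\mathbb N$ there is $\delta>0$ such that

$$E=\{x\in X:|f(x)|\ge\delta\}\quad\text{satisfies}\quad|X\setminus E|<2^{-j}.\tag{4.2}$$

In this section $\omega:(0,\infty)\to(0,\infty)$ is any fixed function with $\omega(s)\to0$ as $s\to0$, however slowly.

### 4.1 Divergence of the expansion

Two estimates hold for all distributions, namely (2.1) and Theorem 2.2(i). For a kernel of infinite index, neither can be improved by a prescribed factor tending to zero.

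**Theorem 4.1.** *Let $K$ be symmetric and analytic, with infinite index and the Dimension Condition. For generic $\rho$ the following hold.*

*(i) There is a set $X_0\subset X$ of full Lebesgue measure such that*

$$\limsup_{l\to\infty}\frac{\sigma_l^2|\varphi_l(x)\varphi_l(t)|}{\omega(\sigma_l)}=\infty\qquad\text{for all }x,t\in X_0.$$

*(ii) We have $\displaystyle\limsup_{s\to\infty}\frac{s^2\rho\{S_\rho>s\}}{\omega(1/s)}=\infty$.*

*Proof.* (i) Fix $j$. Consider the following property of $\rho$: there is a compact set $E$ with $|X\setminus E|<2^{-j}$ such that, for all $x,t\in E$, some $l$ satisfies

$$\sigma_l<1/j\quad\text{and}\quad\sigma_l^2|\varphi_l(x)\varphi_l(t)|>j\,\omega(\sigma_l).$$

We show that this property holds on a dense open set. Baire's theorem and the Borel–Cantelli lemma then give (i).

By Proposition 3.2, any nonempty open $O\subset\mathcal P$ contains a critical measure. Take $E$ and $\delta$ from (4.2). By (4.1) we can choose $\tau$ so small that $\rho_\tau\in O$ and

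$$|\mu\varphi|>\delta/2\ \text{ on }E,\qquad2|\mu|<\min\{c_0,1/j\},\qquad j\omega(s)<\delta^2/8\ \text{ for }0<s\le2|\mu|.$$

Let $F:\mathbb R\to[0,1]$ be continuous, with $F(\mu)=1$ and support within distance $|\mu|/2$ of $\mu$. At $\rho=\rho_\tau$ we have

$$\min_{E\times E}|Q^\rho_F|>\delta^2/4,\qquad\sum_lF(\mu_l)<2.$$

By Lemma 2.1 both inequalities persist in a neighborhood of $\rho_\tau$. For $\rho$ in this neighborhood and $x,t\in E$, some $l$ with $F(\mu_l)>0$ must satisfy $\sigma_l^2|\varphi_l(x)\varphi_l(t)|>\delta^2/8$. This $l$ has the required properties.

(ii) Take a critical measure $\rho^*\in O$ with null function $f=\sum c_iK(\cdot,x_i^*)$, and a point $a$ with $f(a)\ne0$. For $0<\varepsilon<1/2$ let $\nu=(1-\varepsilon)\rho^*+\varepsilon\delta_a$. Define $g\in L^2_\nu$ by $g(x_i^*)=c_i/((1-\varepsilon)w_i)$ and $g(a)=0$. Then $L_\nu g=f$ and $\|f\|_\nu=\sqrt\varepsilon\,|f(a)|$, while $\|g\|_\nu$ is bounded independently of $\varepsilon$. Two applications of Cauchy–Schwarz give

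$$f(a)^2=\Big(\sum_l\mu_l\langle g,\varphi_l\rangle\varphi_l(a)\Big)^2\le S_\nu(a)\sum_l\sigma_l\langle g,\varphi_l\rangle^2\le S_\nu(a)\|g\|_\nu\|f\|_\nu.$$

Hence $S_\nu(a)>s:=c/\sqrt\varepsilon$, with $c>0$ independent of $\varepsilon$. By Lemma 2.1(i), $S_\rho(x)>s$ for all $(\rho,x)$ near $(\nu,a)$. So every $\rho$ close enough to $\nu$ satisfies $\rho\{S_\rho>s\}>\varepsilon/2=c^2/(2s^2)$.

For small $\varepsilon$ we have $\nu\in O$, $s>j$ and $c^2/2>j\omega(1/s)$. Thus, for each $j$, a dense open set of measures admits some $s>j$ at which the quotient in (ii) exceeds $j$. Baire's theorem completes the proof. □

Take $\omega(s)=1/\log(2+1/s)$. Then the terms $\mu_l\varphi_l(x)\varphi_l(t)$ of the expansion are unbounded on $X_0\times X_0$ at every point, and $\sum_l\sigma_l^p\varphi_l(x)^2=\infty$ on $X_0$ for every $p<2$. Moreover $S_\rho\in L^q_\rho$ for every $q<2$ and for no $q>2$. In particular, replacing the supremum in the Kernel Condition by an essential supremum does not help.

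### 4.2 Divergence of the network

Let $f_m^u$ be the output of (1.1) with $\lambda=\lambda_m$ and the noise-free labels $y_i=K(x_i,u)$, where $u\in X$. The target is the single kernel function $K(\cdot,u)$.

For symmetric $K$ the minimizer is $\mathbf c=(K_{\mathbf x}^2+\lambda m^2I)^{-1}K_{\mathbf x}\mathbf y$. Write $Q_\lambda$ for $Q_F$ with $F(s)=s/(s^2+\lambda)$, and let $\nu_m$ be the empirical measure of $x_1,\dots,x_m$. Then, using (2.1),

$$f_m^u(x)=Q^{\nu_m}_{\lambda_m}(x,u),\qquad|f_m^u(x)|\le\frac{\|K\|_\infty^2}{2\sqrt{\lambda_m}}.\tag{4.3}$$

**Theorem 4.2.** *Let $(\lambda_m)$ be any positive sequence tending to zero.*

*(i) Let $K$ be continuous and symmetric with finite index, and let $\rho$ be non-degenerate. If $\nu_m\to\rho$ weakly, then $\sup_u\|f_m^u-K(\cdot,u)\|_\infty\to0$. In particular this holds almost surely for every stationary $\alpha$-mixing sequence with marginal $\rho$.*

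*(ii) Let $K$ be as in Theorem 4.1. For generic $\rho$ there is a set $X_0\subset X$ of full Lebesgue measure such that, under independent sampling from $\rho$, almost surely*

$$\limsup_{m\to\infty}\frac{\sqrt{\lambda_m}\,|f_m^u(x)|}{\omega(\lambda_m)}=\infty\qquad\text{for all }x,u\in X_0.$$

*Proof.* (i) We may assume $N_-<\infty$. Choose $\delta>0$ so that all negative eigenvalues of $L_\rho$ lie below $-2\delta$. By Lemma 2.1(ii), for $\nu$ near $\rho$ the operator $L_\nu$ has at least $N_-$ eigenvalues below $-\delta$. These are then all of its negative eigenvalues.

Use the eigenpairs of $L_\nu$, and let $I$ be a finite set of indices containing those of the negative eigenvalues. The measures $\eta_x=\delta_x-\sum_{l\in I}\varphi_l(x)\,\varphi_l\,d\nu$ are $[\cdot,\cdot]$-orthogonal to a negative definite subspace of maximal dimension. Hence the kernel

$$[\eta_x,\eta_t]=K(x,t)-\sum_{l\in I}\mu_l\varphi_l(x)\varphi_l(t)$$

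is positive semidefinite. It follows that

$$\Pi_\lambda=K-\sum_{\mu_l<0}\mu_l\,\varphi_l\otimes\varphi_l-\sum_{\mu_l>0}\frac{\mu_l^3}{\mu_l^2+\lambda}\,\varphi_l\otimes\varphi_l$$

is positive semidefinite too. Its diagonal is nondecreasing in $\lambda$, and therefore so is $\|\Pi_\lambda\|_\infty$. By (2.1), $\Pi_\lambda$ differs from $K-Q_\lambda^\nu$ by at most $\lambda\delta^{-3}\|K\|_\infty^2$. So for each fixed $\lambda>0$, Lemma 2.1(ii) gives

$$\limsup_{m\to\infty}\|K-Q^{\nu_m}_{\lambda_m}\|_\infty\le\|K-Q_\lambda^\rho\|_\infty+\lambda\delta^{-3}\|K\|_\infty^2.$$

The right side tends to zero with $\lambda$ by Mercer's theorem. The last claim follows from the ergodic theorem.

(ii) Fix $j$, a nonempty open set $O\subset\mathcal P$, a critical measure in $O$, and $E$ as in (4.2). For large $m$, the intermediate value theorem gives $\tau_m\to0$ with $|\mu(\mathbf x(\tau_m),w)|=\sqrt{\lambda_m}$.

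Draw $m$ independent points from $\rho_{\tau_m}$. Their empirical measure is carried by $\mathbf x(\tau_m)$, and its weights tend to $w$ in probability. The eigenvalues other than $\mu$ contribute at most $\|K\|^2_\infty/c_0$ to (4.3). So (4.1) gives

$$\sup_{x,u\in X}\Big|\sqrt{\lambda_m}\,|f_m^u(x)|-\tfrac12|f(x)f(u)|\Big|\to0\quad\text{in probability}.$$

Choose $m\ge j$ so large that $\rho_{\tau_m}\in O$ and the open set

$$A=\Big\{\mathbf x\in X^m:\ \min_{x,u\in E}\sqrt{\lambda_m}\,|f^u_m(x)|>j\,\omega(\lambda_m)\Big\}$$

has probability greater than $1-2^{-j}$. Since $\rho\mapsto\rho^{\otimes m}(A)$ is lower semicontinuous, this inequality persists near $\rho_{\tau_m}$. A generic $\rho$ therefore admits such $m$ and $E$ for every $j$. Apply the Borel–Cantelli lemma to the complements of the sets $A$ and $E$. □

## 5 Validity of the Kernel Condition

Formula (2.2) and Theorem 4.1 together answer the question of the introduction.

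**Theorem 5.1.** *Let $K$ be symmetric and analytic and satisfy the Dimension Condition. The following are equivalent.*

*(1) The Kernel Condition holds for every non-degenerate $\rho$.*

*(2) The Kernel Condition holds for all $\rho$ in a set of second category in $\mathcal P$.*

*(3) For every non-degenerate $\rho$, the series $\sum_l\mu_l\varphi_l(x)\varphi_l(t)$ converges on a subset of $X\times X$ of positive Lebesgue measure.*

*(4) $K$ has finite index.*

*Proof.* Mercer's theorem and (2.2) show that (4) implies (1) and (3). Also (1) implies (2), because a generic measure is non-degenerate. If (4) fails, Theorem 4.1(i) with $\omega(s)=s$ contradicts both (2) and (3). □

**Corollary 5.2.** *Let $n\ge2$.*

*(i) Let $K(x,t)=\phi(x-t)$, where $\phi$ is even, integrable and real analytic on $\mathbb R^n$. The Kernel Condition holds for every non-degenerate $\rho$ if and only if $\hat\phi$ does not change sign. In particular, it fails for generic $\rho$ when $K(x,t)=e^{-|x-t|^2}-e^{-2|x-t|^2}$.*

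*(ii) For $K(x,t)=\tanh(a\langle x,t\rangle+c)$ with $a\ne0$, the Kernel Condition fails for generic $\rho$.*

*Proof.* By Lemma 3.1(i), applied to large balls, $N_\pm$ are the same on $X$ as on any ball of $\mathbb R^n$.

(i) If $\hat\phi$ has one sign, then $K$ or $-K$ is positive semidefinite. Suppose that it changes sign. The real Schwartz functions with Fourier support in $\{\hat\phi>0\}$ form an infinite dimensional space on which $[\cdot,\cdot]$ is positive definite. The form is continuous on $L^2(\mathbb R^n)$, so each finite dimensional subspace stays positive definite after truncation to a large ball. Thus $N_+=\infty$, and likewise $N_-=\infty$. The Dimension Condition holds because $\hat\phi,\xi_1\hat\phi,\xi_2\hat\phi$ are linearly independent. In the example, $\hat\phi$ is positive at the origin and negative near infinity.

(ii) The Taylor series of $g(s)=\tanh(as+c)$ at $0$ has a finite radius of convergence, and $g$ has no real singularity. By Pringsheim's theorem, infinitely many of its coefficients are positive and infinitely many are negative. The matrix $(\partial_x^\alpha\partial_t^\beta K(0,0))$ is diagonal, with entries having the signs of $g^{(|\alpha|)}(0)$. Derivatives are limits of finite differences, so $N_\pm=\infty$.

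For $b\ne0$, rotate coordinates so that $b=(\beta,0,\dots,0)$. Then $T_b(K)$ contains the independent functions $g(\beta t_1)$, $t_1g'(\beta t_1)$ and $t_2g'(\beta t_1)$. □

The Dimension Condition cannot be dropped. In one variable every pattern of signs is compatible with the Kernel Condition, even with a bound independent of $\rho$. The proof uses a resolvent argument modeled on Kato's smooth perturbations [4].

**Proposition 5.3.** *Let $X=[-\frac14,\frac14]$ and $K(x,t)=\sum_{k\ge0}\epsilon_k(xt)^k/(k!)^2$ with arbitrary signs $\epsilon_k$. Then $\kappa(\rho)\le5$ for every non-degenerate $\rho$.*

*Proof.* Let $p_j$ be the monic orthogonal polynomials of $\rho$. By Heine's formula, $\int gp_j\,d\rho$ is a positive multiple of

$$\int g[x_0,\dots,x_j]\prod_{i<i'}(x_i-x_{i'})^2\,d\rho^{\otimes(j+1)},$$

where $g[x_0,\dots,x_j]$ is the divided difference. The Hermite–Genocchi formula therefore gives a probability measure $\tau_j$ on $X$ such that, for smooth $g$,

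$$\big\langle g,p_j/\|p_j\|_\rho\big\rangle_\rho=\sqrt{d_j}\int g^{(j)}d\tau_j,\qquad d_j=\|p_j\|_\rho^2/(j!)^2 .$$

The constant is found by taking $g=p_j$.

Put $\Delta=\operatorname{diag}(d_j)$ and $J=\operatorname{diag}(\epsilon_j)$. Let $B$ be the upper triangular matrix with $B_{jk}=\int x^{k-j}d\tau_j/(k-j)!$. Then $B_{jj}=1$ and $|B_{jk}|\le4^{j-k}/(k-j)!$. In the orthonormal polynomial basis,

$$L_\rho=\Delta^{1/2}(J+R)\Delta^{1/2},\qquad K(x,\cdot)=\Delta^{1/2}w,$$

where $R=BJB^\top-J$ and $w=BJ(x^k/k!)_k$. Write $|\cdot|$ for the entrywise modulus. Schur's test gives $\||B-I|\|\le e^{1/4}-1$. Hence $\||R|\|\le\sqrt e-1<1$ and $\|w\|\le\sqrt e$.

For $s>0$, the diagonal matrix $C_s=\Delta(J\Delta-is)^{-1}$ has entries of modulus at most one. Put $v(s)=(I+RC_s)^{-1}w$. Direct multiplication shows that

$$(L_\rho-is)^{-1}K(x,\cdot)=(J\Delta-is)^{-1}\Delta^{1/2}v(s).$$

By the Neumann series, $|v(s)|\le\bar v:=\sum_{k\ge0}|R|^k|w|$ entrywise, and $\bar v$ does not depend on $s$. Using $\frac2\pi\int_0^\infty\frac{\sigma\,ds}{\sigma^2+s^2}=1$ twice, we get

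$$S_\rho(x)\le\frac2\pi\int_0^\infty\|(L_\rho-is)^{-1}K(x,\cdot)\|_\rho^2\,ds\le\sum_j\bar v_j^2\le\Big(\frac{\sqrt e}{2-\sqrt e}\Big)^2<25.\qquad□$$

With alternating signs this kernel has infinite index, since $\partial_x^j\partial_t^kK(0,0)=\epsilon_k\delta_{jk}$. The kernel $K(x_1,t_1)$ on a cube gives the same example in every dimension.

The next result shows that, on a convex domain, the distributions in Theorem 4.1 cannot have an almost everywhere positive density. It also gives a sufficient condition under which the sigmoid kernel does satisfy the hypothesis of [13].

**Proposition 5.4.** *Let $X$ be convex and $K$ analytic, not necessarily symmetric. If Lebesgue measure on $X$ is absolutely continuous with respect to $\rho$, then the Kernel Condition holds.*

*Proof.* We use two known facts. By the Bernstein–Walsh–Siciak theorem [11], there are polynomials $P_k$ of degree at most $k$ with $|K-P_k|\le Ce^{-ck}$ on $X\times X$, for some $C,c>0$. By the Brudnyi–Ganzburg inequality [1], a polynomial $p$ of degree at most $k$ satisfies

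$$\sup_X|p|\le\mathsf T_k\Big(\frac{1+\delta^{1/n}}{1-\delta^{1/n}}\Big)\sup_E|p|\qquad\text{if }E\subset X,\ |E|\ge(1-\delta)|X|,$$

where $\mathsf T_k$ is the Chebyshev polynomial.

The first fact gives $\sigma_l\le Ce^{-ck}$ for $l>(k+1)^n$, so $\sum_l\sigma_l^{1/2}<\infty$. Given $l$, take the least $k\ge0$ with $Ce^{-ck}\le\sigma_l$, and put $p=\sigma_l^{-1}\int P_k(\cdot,t)\psi_l(t)\,d\rho(t)$. Then $\|p-\varphi_l\|_\infty\le1$, so $\rho\{|p|>A\}\le4/A^2$.

By absolute continuity, there is $A=A(\delta)$, independent of $l$, such that $\{|p|>A\}$ has Lebesgue measure at most $\delta|X|$. Fix $\delta$ so small that the Chebyshev factor is at most $e^{ck/4}$ for all $k$. Then $\|\varphi_l\|_\infty\le1+Ae^{ck/4}\le C'\sigma_l^{-1/4}$, and $S_\rho\le C'^2\sum_l\sigma_l^{1/2}$. The same argument applies to $S_\rho^*$. □

Some regularity of $K$ is needed here. Take continuous bumps $u_j,v_j$ of height one on $[0,1]$, with disjoint supports and $\|u_j\|_2=4^j\|v_j\|_2$. Then $\sum_j2^{-j}(u_j\otimes v_j+v_j\otimes u_j)$ is a difference of Mercer kernels, but for Lebesgue measure $S_\rho=2^j$ at the peak of $v_j$.

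The constant in Proposition 5.4 is also not uniform. For the kernels of Theorem 4.1, Lemma 2.1(i) shows that $\kappa(\rho)$ is unbounded over the smooth positive densities in every nonempty open subset of $\mathcal P$.

**Remark 5.5.** *The divergent expansions of [3] come from specially built kernels and Lebesgue measure. Theorem 5.1 applies to every symmetric analytic kernel of infinite index with the Dimension Condition, and Theorem 4.1 gives the largest possible order of divergence. Corollary 5.2 shows that the sufficient condition stated in [9, Section 2] cannot hold for all non-degenerate distributions. By Theorem 2.2, a bounded factorization is instead equivalent to the Kernel Condition for some distribution, and for all distributions it gives a weak $L^2$ bound that is sharp. The error bounds of [2, 7, 9, 13, 14] take the Kernel Condition as a hypothesis and are not contradicted, nor is the $L^2_\rho$ consistency of [12]. We have not classified the kernels that satisfy the condition for every distribution in the asymmetric, non-analytic or univariate cases.*
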